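\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\dn}{d_\nu^\infty}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The $\nu$-metric for $H^\infty$ and stability]{When does the $\nu$-metric for $H^\infty$ guarantee stability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sasane's $\nu$-metric for stabilizable plants over $H^\infty$ combines a norm on the unit circle with a winding number on an annulus. We ask how small this distance must be for a controller with stability margin $\mu$ to remain stabilizing. In general no positive bound suffices, contrary to the robustness theorem stated in \cite{Sas}. If the common boundary discontinuities of the two plants form a set of Hausdorff dimension zero, then any distance below $2\mu^2/(1+2\mu)$ suffices. This radius is asymptotically optimal as $\mu\to0$, even for plants with at most two discontinuities. For scalar plants and constant controllers, any distance below $\mu$ suffices.
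\end{abstract}

\maketitle

\section{Introduction}

We begin with the stabilization problem over the complex Hardy algebra $H^\infty$ of the unit disk $\mD$. A plant $P$ is a $p\times m$ matrix over the field of fractions of $H^\infty$. An $m\times p$ matrix $C$ over this field {\em stabilizes} $P$ if
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C&I\end{bmatrix}
$$
exists and has entries in $H^\infty$. The {\em stability margin} $\mu_{P,C}$ is then $\|H(P,C)\|_\infty^{-1}$, and otherwise it is $0$. Since models are inexact, one wants a distance $d$ between plants for which stabilizability is {\em robust}: a controller stabilizing $P_0$ should stabilize every $P$ with $d(P_0,P)$ small enough. For rational plants, Vinnicombe's $\nu$-metric \cite{Vin} achieves this in the strong form
\begin{equation}\label{lin}
\mu_{P,C}\geq\mu_{P_0,C}-d(P_0,P).
\end{equation}

Ball and Sasane \cite{BS1} proved \eqref{lin} for an abstract $\nu$-metric, defined when the ring of stable transfer functions lies in a Banach algebra $S$ with an involution and an index. To treat $H^\infty$, Sasane \cite{Sas} took for $S$ the bounded continuous functions on the annulus $\mA_\rho=\{\rho<|z|<1\}$, and let $\rho\to1$. The resulting distance $\dn$ was reformulated in \cite{FS}. Rupp and Sasane \cite{RS} found two delay plants that fail its winding number test, although they pass the test of \cite{BS1}.

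We ask about the opposite error. {\em Can the winding number on the annulus overlook an instability, and how small must $\dn$ be to exclude this?}

The inequality \eqref{lin} is stated for $\dn$ in \cite[Theorem~3.15]{Sas} and is used in \cite{RS}. However, the abstract theorem needs graph symbols satisfying $G^*G=I$ {\em in $S$}. The usual normalization gives this identity on the circle $\mT$, whereas on $\mA_\rho$ it forces $G$ to be constant. The later paper \cite{Sas2} proves \eqref{lin}, for scalar plants, with a larger distance in which the chordal distance is also measured on shrinking annuli. That result does not answer the question for $\dn$.

Suppose that $C$ stabilizes $P_0$ with margin $\mu$. Our answer, in the order of the sections following the recap in Section~\ref{s:recap}, is this.
\begin{enumerate}
\item In Section~\ref{s:thin} we assume that the boundary points where both plants are discontinuous form a set of Hausdorff dimension zero. Then $\dn(P_0,P)<2\mu^2/(1+2\mu)$ implies that $C$ stabilizes $P$, and \eqref{lin} holds in this range. This covers arbitrary stabilizable perturbations of the delay plants in \cite{Sas,RS}.
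\item In Section~\ref{s:static} we prove \eqref{lin} for $\dn$ when the plants are scalar and $C$ is constant, with no assumption on discontinuities.
\item In Section~\ref{s:fail} we construct stabilizable plants with $\dn(P_0,P_n)\to0$ such that each controller stabilizing $P_0$ stabilizes only finitely many $P_n$. Thus robustness fails in general.
\item In Section~\ref{s:sharp} we show that the radius in (1) is optimal up to $O(\mu^3)$ as $\mu\to0$. In particular, \eqref{lin} fails already for plants with at most two discontinuities.
\end{enumerate}
Items (1), (3) and (4) hold for all $p$ and $m$. We do not decide whether the hypothesis of dimension zero can be relaxed. We keep the name ``$\nu$-metric'', but neither use nor assert a triangle inequality.

The main tool for (1) is a Rouch\'e theorem for nonholomorphic perturbations of inner functions. Its proof uses weights as in Brooks's comparison of growth and spectrum \cite{Bro}. Both examples use the known device of attaching analytic disks at high frequency \cite{BuS,FG,Pol}, and the iteration in (3) is in the style of Aleksandrov \cite{Ale}. The idea that a winding number might escape along a branching tree was suggested by \cite{BW}.

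\section{Recap of the $\nu$-metric for $H^\infty$}\label{s:recap}

\subsection{The notation $G$, $\widetilde G$, $\Pi$}
Let $\mS(H^\infty,p,m)$ be the set of stabilizable $p\times m$ plants. Each has coprime factorizations $P=ND^{-1}=\widetilde D^{-1}\widetilde N$ for which
$$
G=\begin{bmatrix}N\\ D\end{bmatrix},\qquad \widetilde G=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix}
$$
satisfy $G^*G=I$ and $\widetilde G\widetilde G^*=I$ a.e.\ on $\mT$; see \cite[Remark~3.13]{Sas}. Coprimeness means that $G$ has a left inverse, and $\widetilde G$ a right inverse, over $H^\infty$. Adjoints are always taken pointwise. We write $\Pi(z)$ for the orthogonal projection onto the range of $G(z)$. The corresponding objects for $P_0$ carry the subscript $0$. Set
$$
\kappa=\kappa(P_0,P):=\|\widetilde G_0G\|_\infty=\|\widetilde GG_0\|_\infty=\operatorname*{ess\,sup}_{\mT}\|\Pi_0-\Pi\|.
$$

\subsection{The distance $\dn$}
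If $F$ is continuous and zero-free on $\mA_\rho$, then $W(F)$ denotes its winding number along $|z|=r$, where $\rho<r<1$.

\begin{definition}[\cite{Sas}]
The pair $(P_0,P)$ satisfies {\em condition} (C) if $\det(G_0^*G)$ is bounded away from zero on some $\mA_\rho$ and $W(\det(G_0^*G))=0$. We put $\dn(P_0,P)=\kappa(P_0,P)$ if (C) holds, and $\dn(P_0,P)=1$ otherwise.
\end{definition}

Condition (C) can be checked with any right coprime factorizations, since invertible elements of $H^\infty$ have winding number zero.

\subsection{Scalar plants}\label{ss:scalar}
For $x,y\in\mC^2$ put $[x,y]=x_1y_2-x_2y_1$, so that
$$
|x|^2|y|^2=|x^*y|^2+|[x,y]|^2.
$$
By the corona theorem, a vector $x\in(H^\infty)^2$ with $\inf_{\mD}|x|>0$ and $x_2\not\equiv0$ represents a stabilizable plant $x_1/x_2$. If $x,y$ represent $P_0,P$, then $\kappa$ is the essential supremum on $\mT$ of the chordal distance $|[x,y]|/(|x||y|)$.

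Padding scalar plants and controllers with zero entries changes neither $\dn$ nor the stability margins. So it suffices to construct our examples for $p=m=1$.

\subsection{A stability criterion}
The following computation is standard; compare \cite{Vin} and \cite[\S4.3]{RS}.

\begin{lemma}\label{basic}
Let $C$ stabilize $P_0$, and put $H=H(P_0,C)$, $\mu=\mu_{P_0,C}$. There are matrices $L,M$ over $H^\infty$, both of norm $1/\mu$, with
$$
H=G_0L,\qquad I-H=M\widetilde G_0,\qquad LG_0=I,\qquad LM=0.
$$
If $P\in\mS(H^\infty,p,m)$, $\kappa<\mu$ and $f:=LG$, then
\begin{equation}\label{dec}
G=G_0f+M\widetilde G_0G,\qquad \|f^{-1}\|\leq(1-\kappa/\mu)^{-1}\ \text{ a.e.\ on }\mT.
\end{equation}
Moreover, $C$ stabilizes $P$ if and only if $\det f$ is invertible in $H^\infty$, and then $\mu_{P,C}\geq\mu-\kappa$.
\end{lemma}

\begin{proof}
Put $L=(D_0-CN_0)^{-1}[\,-C\ \ I\,]$. Then $LG_0=I$ and $G_0L=H$, and $L$ is stable because $G_0$ is left invertible. Put $M=(I-H)Y$, where $Y$ is a stable right inverse of $\widetilde G_0$. Then $LM=0$, and $M\widetilde G_0=I-H$ since $I-H$ vanishes on $\ker\widetilde G_0=\operatorname{ran}G_0$. The norms are computed on $\mT$, using $\|I-H\|=\|H\|$ for a nontrivial idempotent. This gives \eqref{dec}. The last assertions follow from $H(P,C)=Gf^{-1}L$.
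\end{proof}

\section{Robustness when the singular set is thin}\label{s:thin}

\begin{definition}
The {\em singular set} $\Sigma(P)$ consists of the $\zeta\in\mT$ for which $\Pi(z)$ has no limit as $z\to\zeta$ in $\mD$.
\end{definition}

These are the discontinuities meant in the introduction. A point across which $P$ continues meromorphically is not in $\Sigma(P)$. For example, $e^{-sT}s/(s-a)$, with $s=(1+z)/(1-z)$, has singular set contained in $\{1\}$.

\begin{lemma}\label{local}
If {\rm(C)} holds and $\zeta\in\mT\setminus(\Sigma(P_0)\cap\Sigma(P))$, then
$$
\limsup_{z\to\zeta}\|\Pi_0(z)-\Pi(z)\|\leq\kappa.
$$
\end{lemma}

\begin{proof}
By symmetry, assume that $\Pi_0(z)\to VV^*$, where $[\,V\ \ V'\,]$ is a constant unitary matrix. By (C), $\Pi_0G$ is uniformly bounded below near $\mT$, so $V^*G$ has a bounded inverse near $\zeta$. There $X=V'^*G(V^*G)^{-1}$ is bounded and holomorphic, and
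$$
\|\Pi-VV^*\|=\frac{\|X\|}{\sqrt{1+\|X\|^2}}.
$$
Given $\epsilon>0$, the left side is at most $\kappa+\epsilon$ a.e.\ on some arc about $\zeta$. The local maximum principle for the bounded holomorphic function $X$ gives the same bound for its upper limit at $\zeta$.
\end{proof}

The {\em boundary spectrum} of an inner function $\theta$ is the compact set of $\zeta\in\mT$ with $\liminf_{z\to\zeta}|\theta(z)|=0$. The function continues holomorphically across the rest of $\mT$; see \cite[Chapter~II, \S6]{Gar}. The next result is our Rouch\'e theorem.

\begin{proposition}\label{rouche}
Let $\theta$ be an inner function whose boundary spectrum $E$ is empty or has Hausdorff dimension zero. Let $F$ be smooth and bounded away from zero on $\mA_\rho$, with $(1-|z|)|\nabla F|$ bounded. Suppose that, for some $r\in(0,1)$,
$$
F=\theta e^h\quad\text{on }\{z\in\mA_\rho:|\theta(z)|>r\},
$$
with $h$ bounded and continuous. Then $\theta$ is a finite Blaschke product of degree $W(F)$.
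\end{proposition}

\begin{proof}
Write $\eta=1-|z|$. The identity $dh=dF/F-d\theta/\theta$ shows that $\eta|\nabla h|$ is bounded. Fix $s\in(r,1)$ and a smooth function $\beta$ which is $0$ near $[0,r]$ and $1$ on $[s,1]$. Replacing $F$ by $Fe^{-\beta(|\theta|)h}$, we may assume that
$$
F=\theta\quad\text{wherever }|\theta|\geq s.
$$
This preserves $W(F)$ and the boundedness of $\eta|\nabla F/F|$. It now suffices to show that $E$ is empty. Suppose that it is not.

Consider $w=1-\max(|\theta|,s)$ and the closed form $\omega=d\arg F$. With $dA$ denoting area measure,
\begin{equation}\label{form}
|\omega|\leq c\,w/\eta,\qquad -dw\wedge\omega\geq|\nabla w|^2\,dA\quad\text{a.e.}
\end{equation}
Indeed, where $|\theta|<s$, the function $w$ is a positive constant. Where $|\theta|>s$, the first estimate follows from the Schwarz--Pick lemma, and the second from $d|\theta|\wedge d\arg\theta=|\theta'|^2|\theta|^{-1}dA$.

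Let $\phi\geq0$ be Lipschitz on $\overline{\mD}$ and vanish near $E\cup\{|z|\leq\rho\}$. On its support, $\omega$ is smooth up to $\mT$, and $w$ is Lipschitz and zero on $\mT$. Thus
$$
I=\int_{\mD}\frac{\phi^2w^2}{\eta^2}\,dA,\qquad J=\int_{\mD}w^2|\nabla\phi|^2\,dA
$$
are finite. Stokes's theorem for $\phi^2w\,\omega$, together with \eqref{form}, gives
$$
\int_{\mD}\phi^2|\nabla w|^2\,dA\leq2c\int_{\mD}\frac{\phi|\nabla\phi|w^2}{\eta}\,dA\leq2c\sqrt{IJ}.
$$
Hardy's inequality $\int u^2\eta^{-2}dA\leq4\int|\nabla u|^2dA$ holds for $u\in W^{1,2}_0(\mD)$. With $u=\phi w$ it yields $I\leq8J+16c\sqrt{IJ}$. Hence
\begin{equation}\label{gap}
I\leq c_1J,
\end{equation}
where $c_1$ is independent of $\phi$.

Take $\alpha\in(0,1)$ with $3c_1\alpha^2\leq1/2$, and $\epsilon\in(0,1)$. Cover $E$ by finitely many open disks, centered on $E$, with radii satisfying $\sum r_j^{2\alpha}<\epsilon$. Let $\chi_j$ be $0$ on the $j$th disk, $1$ outside its double, and radially linear in between. Fix a smooth cutoff $\chi_0$ which is $0$ near $\{|z|\leq\rho\}$ and $1$ near $\mT$. Set
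$$
\phi(z)=\chi_0(z)\operatorname{dist}(z,E)^\alpha\min_{j\geq1}\chi_j(z).
$$
We have $\operatorname{dist}(z,E)\geq\eta$ everywhere, and $\operatorname{dist}(z,E)\leq2r_j$ on the $j$th doubled disk. Therefore
$$
J\leq3\alpha^2I+c_2\Bigl(1+\sum r_j^{2\alpha}\Bigr),
$$
with $c_2$ independent of $\alpha$ and of the cover. By \eqref{gap}, $I\leq4c_1c_2$. Letting $\epsilon\to0$ and then $\alpha\to0$, we obtain $\int\chi_0^2w^2\eta^{-2}dA<\infty$ from Fatou's lemma.

Since $E\neq\emptyset$, there are points $z_k$ with $|z_k|\to1$ and $\theta(z_k)\to0$. By the Schwarz--Pick lemma, $w=1-s$ on a hyperbolic disk of fixed radius about $z_k$, for all large $k$. Infinitely many of these disks are pairwise disjoint, so the last integral diverges. This is a contradiction.
\end{proof}

\begin{theorem}\label{thin}
Let $P_0,P\in\mS(H^\infty,p,m)$, and suppose that $\Sigma(P_0)\cap\Sigma(P)$ is empty or has Hausdorff dimension zero. If $C$ stabilizes $P_0$ with margin $\mu$, and
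$$
\dn(P_0,P)<\frac{2\mu^2}{1+2\mu},
$$
then $C$ stabilizes $P$, and $\mu_{P,C}\geq\mu-\dn(P_0,P)$.
\end{theorem}

\begin{proof}
Condition (C) holds, and $\dn(P_0,P)=\kappa<\mu$. We use the notation of Lemma~\ref{basic}. By \eqref{dec}, $\det f=\theta o$, where $\theta$ is inner and $o$ is invertible in $H^\infty$. We must show that $\theta$ is constant.

Let $\zeta\notin\Sigma(P_0)\cap\Sigma(P)$ and $v=G(z)u$. By Lemma~\ref{local}, for $z$ near $\zeta$,
$$
|v-G_0fu|=|(I-H)(I-\Pi_0)v|\leq\frac{\kappa+\mu}{2\mu}|v|.
$$
Since $G$ is left invertible, $f$ is uniformly bounded below near $\zeta$. So the boundary spectrum of $\theta$ lies in $\Sigma(P_0)\cap\Sigma(P)$.

In $\mD$ we have $(G_0^*G_0)^{-1}G_0^*=L\Pi_0$. Using \eqref{dec} and $LM=0$, we get
$$
(G_0^*G_0)^{-1}G_0^*G=f+e,\qquad e=L\bigl(\Pi_0-\tfrac12I\bigr)M\widetilde G_0G.
$$
In particular, $\|e\|\leq\kappa/(2\mu^2)$ in $\mD$. Also $\theta f^{-1}=o^{-1}\operatorname{adj}f$ is bounded and holomorphic, so it obeys the bound in \eqref{dec} throughout $\mD$. By hypothesis,
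$$
q:=\frac{\kappa}{2\mu^2(1-\kappa/\mu)}<1.
$$
Choose $r\in(q,1)$. Where $|\theta|>r$, we have $\|f^{-1}e\|\leq q/r<1$, and hence
$$
F:=\frac{\det(G_0^*G)}{o\det(G_0^*G_0)}=\theta\exp\operatorname{tr}\log(I+f^{-1}e).
$$
The denominator of $F$ is bounded away from zero, so Cauchy's estimates show that $(1-|z|)|\nabla F|$ is bounded. By (C), $F$ is bounded away from zero on an annulus and $W(F)=0$. Proposition~\ref{rouche} shows that $\theta$ is constant.
\end{proof}

If $\Sigma(P_0)$ itself has dimension zero, the theorem places no restriction on $\Sigma(P)$. Stabilizability is therefore robust at every such $P_0$.

\section{Robustness when the controller is constant}\label{s:static}

\begin{theorem}\label{static}
If $P_0,P\in\mS(H^\infty,1,1)$ and $C\in\mC$, then
$$
\mu_{P,C}\geq\mu_{P_0,C}-\dn(P_0,P).
$$
\end{theorem}

\begin{proof}
We may assume that (C) holds and $\kappa<\mu:=\mu_{P_0,C}$. Make a constant unitary change of coordinates in $\mC^2$ which turns $[\,-C\ \ 1\,]$ into a multiple of $[\,0\ \ 1\,]$. In these coordinates $G_0=D_0(g,1)^{T}$ and $G=(N,D)^{T}$, with $g,1/D_0\in H^\infty$ and $f=D/D_0$. We must show that $D$ is invertible in $H^\infty$.

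By (C), the function $F=D+\bar gN$ satisfies $|F|\geq\delta>0$ on some $\mA_\rho$, and $W(F)=0$. By \eqref{dec},
\begin{equation}\label{sector}
\re(\overline DF)=\re\bigl((G_0f)^*G\bigr)\geq1-\kappa/\mu\quad\text{a.e.\ on }\mT.
\end{equation}
Let $V=\{z\in\mA_\rho:|D|<|gN|\}$. Wherever $|D|\leq|gN|$ in $\mA_\rho$, we have $|gN|\geq\delta/2$, so $g$ and $N$ are bounded away from zero. At such points put
$$
\lambda=\frac{D}{\bar gN},\qquad\psi=\frac{gD}{N}=|g|^2\lambda.
$$
Then $|\lambda|\leq1$, and $\psi$ is bounded and holomorphic on $V$.

On $\partial V\cap\mA_\rho$, we have $|\lambda|=1$, and $|1+\lambda|$ is bounded away from zero. At almost every point of $\mT$ with $|D|\leq|gN|$, \eqref{sector} bounds $\re(\bar\lambda(1+\lambda))$ below by a positive constant. In both cases $\lambda$ stays a fixed distance from $[-1,0]$. So these boundary values of $\psi$ lie in a compact annular sector $Y$ disjoint from $(-\infty,0]$.

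Runge's theorem gives a polynomial $q$ with $|q|<1/2$ on $Y$ and $|q|>2$ on $[-\|g\|_\infty^2,0]$. Define $u=\max(|q(\psi)|-1,0)$ on $V$, and $u=0$ on $\mA_\rho\setminus V$. This function is bounded and subharmonic, with radial limit zero a.e.\ on $\mT$. By the maximum principle, $u(z)\to0$ uniformly as $|z|\to1$.

Thus, on the part of $V$ near $\mT$, $\psi$ stays a fixed distance from $[-\|g\|_\infty^2,0]$. Off $V$ we have $|D|\geq\delta/2$. It follows that, on a smaller annulus, $D$ is bounded away from zero and $D+t\bar gN$ is zero-free for $0\leq t\leq1$. Hence $W(D)=W(F)=0$, and $D$ is invertible by the argument principle.
\end{proof}

\section{Failure of robustness over $H^\infty$}\label{s:fail}

We now construct plants which are uniformly close on $\mT$, far apart at an interior point, and yet satisfy (C).

\subsection{An iteration of analytic disks}
Let $A(\mD)$ be the disk algebra. Lengths and $L^2$ norms on $\mT$ refer to normalized Lebesgue measure.

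\begin{lemma}\label{disks}
Let $\Omega,T\subset\mC^d$ be open, with $\Omega$ bounded. Suppose that there is a $c>0$ such that each $\xi\in\Omega\setminus T$ admits a $g\in A(\mD)^d$ with
$$
g(0)=0,\qquad\xi+g(\overline{\mD})\subset\Omega,\qquad\|g\|_2^2\geq c.
$$
Let $\Phi_0:\overline{\mD}\to\Omega$ be a polynomial map with $\Phi_0(1)\in T$. Then there is a holomorphic $\Phi:\mD\to\overline\Omega$, with almost all boundary values in $\overline T$, such that $\Phi(0)=\Phi_0(0)$ and $\lim_{z\to1}\Phi(z)=\Phi_0(1)$.
\end{lemma}

\begin{proof}
Choose a closed neighborhood $B$ of $1$ in $\overline{\mD}$, and $\epsilon>0$, such that the $\epsilon$-neighborhood of $\Phi_0(B)$ lies in $T$. We construct polynomial maps $\Phi_k:\overline{\mD}\to\Omega$ with $|\Phi_{k+1}-\Phi_k|<2^{-k-1}\epsilon$ on $B$.

The compact set $Z_k=\{\zeta\in\mT:\Phi_k(\zeta)\notin T\}$ misses $B$. If it has measure zero, take $\Phi_{k+1}=\Phi_k$. Otherwise compactness gives finitely many disjoint closed arcs $I_j$, missing $B$ and of total length at least $|Z_k|/2$, and maps $g_j$ as in the hypothesis, with
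$$
\Phi_k(I_j)+g_j(\overline{\mD})\subset\Omega.
$$
Choose $h_j\in A(\mD)$ of norm one, with $h_j(1)=0$, $|h_j|=1$ on the middle half of $I_j$, and $|h_j|<1$ on $\overline{\mD}\setminus I_j$. One can take $1-z$ times an outer function with a suitable smooth modulus. Replacing $h_j$ by a high power makes it as small as we please outside any given neighborhood of $I_j$. Then, for every $N\geq1$,
$$
\Delta_N(z)=\sum_jg_j\bigl(z^Nh_j(z)\bigr)
$$
is small on $B$, and $\Phi_k+\Delta_N$ maps $\overline{\mD}$ into $\Omega$.

As $N\to\infty$, the average of $|g_j(z^Nh_j)|^2$ over the middle half of $I_j$ tends to $\|g_j\|_2^2$, and the other summands are small there. So we can choose $N>\deg\Phi_k$ with $\|\Delta_N\|_2^2>c|Z_k|/8$. Approximate $\Delta_N$ uniformly by a polynomial divisible by $z^N(1-z)$, closely enough to keep these properties, and add it to $\Phi_k$. This defines $\Phi_{k+1}$.

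The increments are orthogonal in $H^2$, and the $\Phi_k$ are uniformly bounded. Hence $\Phi_k$ converges in $H^2$ to a map $\Phi:\mD\to\overline\Omega$, and $\sum|Z_k|<\infty$. Passing to an a.e.\ convergent subsequence shows that $\Phi\in\overline T$ a.e.\ on $\mT$. The values at $0$ and $1$ never change, and the convergence is uniform on $B$.
\end{proof}

\subsection{A single pair of plants}
Put $e=(0,3/2)^T$, $e'=(-1,0)^T$ and $a_n=\frac49(2^n+1)$.

\begin{proposition}\label{pair}
For every sufficiently large $n$ there are $x,y\in(H^\infty)^2$ such that:
\begin{enumerate}
\item in $\mD$, $1\leq|x|\leq5$, $1\leq|[x,y]|\leq2$ and $2^{-n}\leq|x^*y|\leq2^{n+1}$;
\item $|x^*y|\geq2^n$ a.e.\ on $\mT$, while $x(0)^*y(0)=1$;
\item $(x(z),y(z))\to(e,a_ne+e')$ as $z\to1$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $\mC^2\times\mC^2$ write $F=x^*y$ and $Q=[x,y]$. Set $T=\{|F|>2^n\}$ and
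$$
\Omega=\bigl\{(x,y):\ |x|>1,\ \ 1<|Q|<2,\ \ (|x|/2)^n<|F|<2^{n+1}\bigr\}.
$$
For $n\geq4$ we have $|x|<5$ on $\Omega$, and $\Omega$ is bounded. At each $(x,y)\in\Omega\setminus T$ we exhibit a disk in $\Omega$ centered at that point. In all three cases below, $Q$ is constant on the disk.

\smallskip\noindent{\em Case 1: $|F|\geq2(|x|/2)^n$.} For $|w|\leq1$, take
$$
x(w)=x,\qquad y(w)=y+\frac{wF}{3|x|^2}x.
$$
Then $F(w)=(1+w/3)F$, so the disk lies in $\Omega$.

\smallskip\noindent{\em Case 2: $|x|\geq5/4$.} For $|w|\leq1/(2n)$, take
$$
x(w)=e^wx,\qquad y(w)=e^{-w}y+\bigl(e^{(n-1)w}-e^{-w}\bigr)\frac{F}{|x|^2}x.
$$
Then $|F(w)|/|x(w)|^n$ is constant, $|x(w)|>1$ and $|F(w)|<2|F|$. So this disk also lies in $\Omega$.

\smallskip\noindent{\em Case 3: neither of the above holds.} Then $|F|<2(5/8)^n$. Multiplying $x$ and $y$ by unimodular constants, we may assume that $F,Q>0$. With $x^\perp=(-\bar x_2,\bar x_1)^T$, we have $y=(Fx+Qx^\perp)/|x|^2$. For $|w|\leq1/8$, put $t=Fw/Q$ and
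$$
x(w)=x+tx^\perp,\qquad y(w)=\frac{F(1-w+w^2)x(w)+Qx^\perp}{|x|^2}.
$$
Then $|x(w)|^2=(1+|t|^2)|x|^2$, and
$$
F(w)/F=(1-w+\bar w+w^2)+|t|^2(1-w+w^2).
$$
Writing $w=u+iv$, we find
$$
|1-w+\bar w+w^2|^2=(1+u^2-v^2)^2+4v^2(1-u)^2\geq1+|w|^2.
$$
For large $n$ we have $(n+2)F^2\leq1/3$. Since $|t|\leq F|w|$, it follows that
$$
|F(w)|/F\geq1+\tfrac13|w|^2-2|t|^2\geq1+n|t|^2\geq(1+|t|^2)^{n/2}.
$$
Also $|F(w)|\leq2F$. Hence the disk lies in $\Omega$.

\smallskip
After rescaling to the unit disk, each of these maps has derivative of norm at least $2^{-n}/16$ at the origin. Thus the hypothesis of Lemma~\ref{disks} holds. For the initial map, let $N=2^{n+1}+1$ and
$$
q(z)=\sum_{k=0}^N\Bigl(1-\frac kN\Bigr)z^k,\qquad\Phi_0=\Bigl(e,\ \tfrac49qe+e'\Bigr).
$$
Along $\Phi_0$ we have $F=q$ and $Q=3/2$. Positivity of the Fej\'er kernel gives $\re q\geq1/2$. Moreover $q(0)=1$ and $|q|\leq q(1)=2^n+1$. So $\Phi_0(\overline{\mD})\subset\Omega$ and $\Phi_0(1)\in T$, and Lemma~\ref{disks} gives the result.
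\end{proof}

\subsection{A fixed nominal plant}

\begin{theorem}\label{fail}
For all $p,m\geq1$ there are $P_0,P_1,P_2,\ldots\in\mS(H^\infty,p,m)$ such that $\dn(P_0,P_n)\to0$, but every controller stabilizing $P_0$ stabilizes only finitely many $P_n$. For each $n$, the function $\det(G_0^*G_n)$ is bounded away from zero on the whole of $\mD$.
\end{theorem}

\begin{proof}
We take $p=m=1$ and pass to the right half plane by $s=(1+z)/(1-z)$. For $n\geq n_0$, let $(x_n,y_n)$ be the pair of vectors from Proposition~\ref{pair}. The functions
$$
u_n=x_n-e,\qquad v_n=y_n-a_ne-e'
$$
tend to zero at infinity. So $|u_n|+|v_n|\leq8^{-n}$ outside an open half disk $V_n$ centered on the imaginary axis. Translate the pairs, one after another, along this axis, so that the $V_n$ are disjoint and $\sum_{k<n}|u_k|\leq8^{-n}$ on $V_n$. Define
$$
x=e+\sum_{k\geq n_0}u_k,\qquad Y_n=y_n+a_n(x-x_n).
$$
The series converges locally uniformly. On $V_n$ we have $|x-x_n|\leq2\cdot8^{-n}$, and outside $\bigcup V_n$ we have $|x-e|\leq1/7$. Thus $1/2\leq|x|\leq6$.

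On $V_n$, since $a_n$ and $|y_n|$ are $O(2^n)$,
$$
x^*Y_n=x_n^*y_n+O(4^{-n}),\qquad[x,Y_n]=[x_n,y_n]+O(4^{-n}).
$$
Off $V_n$,
$$
Y_n=a_nx+e'+v_n-a_nu_n=a_nx+O(1).
$$
The implied constants are absolute. Consequently, for large $n$, we have $|x^*Y_n|\geq2^{-n-1}$ and $[x,Y_n]=O(1)$ everywhere, while $|x^*Y_n|\geq c\,2^n$ a.e.\ on the boundary, with an absolute $c>0$.

The second coordinates of $x$ and $Y_n$ are nonzero outside $\bigcup V_k$. So these vectors represent stabilizable plants $P_0$ and $P_n$. The function $x^*Y_n$ is bounded away from zero on the whole domain, so its winding number is zero. Hence $\dn(P_0,P_n)=\kappa_n=O(2^{-n})$, where $\kappa_n=\kappa(P_0,P_n)$. On the other hand, $V_n$ contains a point where $x_n^*y_n=1$. At that point the chordal distance between $P_0$ and $P_n$ exceeds $1/2$.

Suppose that $C$ stabilizes $P_0$ with margin $\mu>\kappa_n$, and also stabilizes $P_n$. Lemma~\ref{basic}, applied to each plant, gives $|G_0|\geq\mu$ and $|G_n|\geq\mu_{P_n,C}\geq\mu-\kappa_n$ at every interior point. Thus the chordal distance satisfies
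$$
\frac{|[G_0,G_n]|}{|G_0||G_n|}\leq\frac{\kappa_n}{\mu(\mu-\kappa_n)}
$$
everywhere. This is impossible for large $n$. Discarding initial terms and renumbering finishes the proof.
\end{proof}

\section{An example showing that the radius is asymptotically sharp}\label{s:sharp}

We first work on an auxiliary annulus. For $(x,K,h)\in\mC^2\times\mC^2\times\mC$ with $[x,K]\neq0$, put
$$
b=\frac{|[x,K]|}{|x||K|},\qquad\ell=\frac{|hK|}{|x|},\qquad\Gamma=\frac{x^*(x+hK)}{|x|^2}.
$$
These quantities do not change when the same nonzero multiple of a unitary matrix is applied to $x$ and $K$. Note that $|\Gamma-1|\leq\ell$.

\begin{lemma}\label{twist}
Let $k\geq8$. There are $\tau>0$ and a map $(x,K,h)$, holomorphic near $\mathcal A=\{e^{-\tau/2}\leq|w|\leq e^{\tau/2}\}$, such that:
\begin{enumerate}
\item $[x,K]$ and $\Gamma$ have no zeros on $\mathcal A$, and all five coordinates are nonzero at $w=1$;
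\item on $\partial\mathcal A$,
\begin{equation}\label{open}
\frac1{k+2}<b<\frac1{k-1},\qquad\ell<\frac2{k-1};
\end{equation}
\item $\Gamma$ has a continuous argument on $\mathcal A$ which equals its principal argument on the outer circle, and its principal argument plus $2\pi$ on the inner circle.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Step 1: two disks.} For a large integer $N$, set
$$
s=N^{-2},\qquad\lambda=\max_{t>1}\frac{\sqrt{t^2-1}}{(t-s)^N},\qquad q(\zeta)=\lambda(\zeta-s)^N.
$$
The maximum is attained only at the positive root $\zeta_0$ of $(N-1)t^2+st-N=0$, and $1<\zeta_0<\sqrt{N/(N-1)}$. For $|\zeta|>1$ we have $|\zeta-s|\geq|\zeta|-s$, with equality only for positive $\zeta$. Hence
\begin{equation}\label{touch}
1+|q(\zeta)|^2-|\zeta|^2\geq0\quad(\zeta\in\mC),\quad\text{with equality only at }\zeta_0.
\end{equation}
Write $\zeta_0=\cosh\tau$ with $\tau>0$, so that $q(\zeta_0)=\sinh\tau$.

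Define $R>0$ by $\lambda R^N=k$. As $N\to\infty$ we have $\lambda\zeta_0^N\to0$, so $R>\zeta_0$. Testing the maximum at $t=1+1/N$ gives $\lambda\geq1/(3\sqrt N)$. Thus $R\to1$, and $|q|\to k$ uniformly on $|\zeta|=R$.

On $|\zeta|\leq R$ consider the two maps
$$
x_\pm=(\mp iq(\zeta)-\zeta,\ 1)^T,\qquad K=(2\zeta_0,0)^T,\qquad h=\zeta/\zeta_0.
$$
Here $[x_\pm,K]=-2\zeta_0$. On $|\zeta|=R$ we have $b=1/|x_\pm|$ and $\ell=2R/|x_\pm|$. So \eqref{open} holds there for large $N$, which we now fix. Moreover,
$$
\re\bigl(x_\pm^*(x_\pm+hK)\bigr)=1+|q|^2-|\zeta|^2.
$$
By \eqref{touch}, $\re\Gamma>0$ except at $\zeta_0$. At that point
\begin{equation}\label{gram}
|x+hK|=|x|,\qquad h=1,\qquad\Gamma=\pm i\tanh\tau.
\end{equation}

\smallskip\noindent{\em Step 2: an annulus joining them.} Let $U(w)=\operatorname{diag}(w,1/w)$ act on $x$ and $K$, leaving $h$ fixed. On $\mathcal A$, put
$$
\Phi_0(w)=U(w)\bigl((1,1)^T,\ (i-1,-i-1)^T,\ 1\bigr).
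$$
Along $\Phi_0$ we have $[x,K]=-2i$ and $\Gamma=i\tanh(\log|w|^2)$. At $w_\pm=e^{\pm\tau/2}$, the relations \eqref{gram} hold again. These relations determine the Gram matrix of $x$ and $x+K$ up to a positive factor. Apply suitable multiples of unitary matrices to the disks of Step~1, and reparametrize them by M\"obius maps. We obtain maps $g_\pm$, holomorphic near $\overline{\mD}$, with $g_\pm(0)=\Phi_0(w_\pm)$.

In all three maps, now multiply $h$ by $1+\delta$, keeping the notation. This replaces $\Gamma$ by $(1+\delta)\Gamma-\delta$, so $\re\Gamma=-\delta$ along $\Phi_0$. For small $\delta>0$, compactness shows that $\Gamma$ still avoids $(-\infty,0]$ along $g_\pm$, and that \eqref{open} still holds on $g_\pm(\mT)$.

\smallskip\noindent{\em Step 3: gluing.} Define
$$
\Phi_n(w)=\Phi_0(w)+\sum_\pm U(w/w_\pm)\Bigl(g_\pm\bigl((w/w_\pm)^{\pm n}\bigr)-g_\pm(0)\Bigr).
$$
On the collars $\{w\in\mathcal A:|\log|w/w_\pm||\leq n^{-1/2}\}$ we have, uniformly as $n\to\infty$,
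$$
\Phi_n(w)=U(w/|w|)\,g_\pm\bigl((w/w_\pm)^{\pm n}\bigr)+o(1).
$$
Between the collars, $\Phi_n=\Phi_0+o(1)$. Since $U(w/|w|)$ is unitary, (1) and (2) hold for large $n$.

For such $n$, $\Gamma$ avoids $(-\infty,0]$ on both collars and has negative real part between them. Its imaginary part is positive where the middle region meets the outer collar, and negative where it meets the inner one. Take the principal argument on the outer collar, the argument in $(\pi/2,3\pi/2)$ in the middle, and the principal argument plus $2\pi$ on the inner collar. These choices fit together and prove (3).
\end{proof}

\begin{theorem}\label{sharp}
Let $p,m\geq1$ and $0<\mu\leq1/10$. There are $P_0,P\in\mS(H^\infty,p,m)$, with singular sets contained in $\{-1,1\}$, and a controller $C$ which does not stabilize $P$, such that
$$
\mu_{P_0,C}\geq\mu,\qquad\dn(P_0,P)\leq\frac{2\mu^2}{(1-3\mu)(1-5\mu)}<\mu.
$$
\end{theorem}

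\begin{proof}
Again take $p=m=1$. Apply Lemma~\ref{twist} with $k=1/\mu-2$, and compose all its functions with
$$
\varphi(z)=\exp\Bigl(-\frac{i\tau}{\pi}\log\frac{1+z}{1-z}\Bigr).
$$
This map sends $\mD$ into $\mathcal A$, the upper semicircle to the outer circle, and the lower semicircle to the inner circle. Put
$$
y=zx+\frac{1+z}{2}hK.
$$
The vectors $x,K$ are bounded, $[x,K]$ is bounded away from zero, and $h(0)\neq0$. Hence $\inf_{\mD}|y|>0$. Define
$$
P_0=x_1/x_2,\qquad P=y_1/y_2,\qquad C=K_2/K_1.
$$
The denominators are nonzero at $0$, and $x,y$ extend holomorphically across $\mT\setminus\{-1,1\}$. The controller $C$ stabilizes $P_0$, with margin $\operatorname{ess\,inf}_{\mT}b\geq\mu$. It does not stabilize $P$, since $[y,K]=z[x,K]$ gives a closed loop pole at $0$. On $\mT$, \eqref{open} yields
$$
\frac{|[x,y]|}{|x||y|}\leq\frac{b\ell}{1-\ell}\leq\frac{2}{(k-1)(k-3)}=\frac{2\mu^2}{(1-3\mu)(1-5\mu)}.
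$$

It remains to verify (C). We have
$$
\frac{x^*y}{|x|^2}=z\Gamma_1,\qquad\Gamma_1=1+\frac{1+z}{2z}(\Gamma-1).
$$
Choose a small open disk $B$ about $1$ in which $|\Gamma_1-\Gamma|<\frac12\inf|\Gamma|$. Outside $B$ we have $\re\Gamma_1>1/2$ near $\mT$, because $\ell<2/7$ on $\partial\mathcal A$ and $\Gamma_1\to1$ at $-1$. So $\Gamma_1$ is bounded away from zero on an annulus.

For $r$ near $1$, follow $|z|=r$ counterclockwise through $B$. Its image under $\varphi$ passes from near the inner circle of $\mathcal A$ to near the outer one. By Lemma~\ref{twist}(3), a continuous argument of $\Gamma_1$ starts within $\pi/3$ of $2\pi$ and ends within $\pi/3$ of $0$. On the rest of the circle, $\re\Gamma_1>0$. Therefore $W(\Gamma_1)=-1$ and $W(x^*y)=0$.
\end{proof}

Theorems~\ref{thin} and~\ref{sharp} together determine the guaranteed radius to leading order.

\begin{corollary}
Fix $p,m\geq1$. Consider pairs $P_0,P\in\mS(H^\infty,p,m)$ whose common singular set is empty or has Hausdorff dimension zero. Let $r(\mu)$ be the largest number such that, for all these pairs, $\mu_{P_0,C}\geq\mu$ and $\dn(P_0,P)<r(\mu)$ imply that $C$ stabilizes $P$. Then
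$$
\frac{2\mu^2}{1+2\mu}\leq r(\mu)\leq\frac{2\mu^2}{(1-3\mu)(1-5\mu)}\qquad(0<\mu\leq1/10).
$$
In particular, $r(\mu)=2\mu^2+O(\mu^3)$ as $\mu\to0$.
\end{corollary}

\end{document}
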